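# On the Sample Complexity of Learning Probabilistic Circuits of Unknown Structure in Reverse KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic and decomposable probabilistic circuit (PC) of size $S$ can be learned to reverse KL divergence $\epsilon$ from $O(S/\epsilon)$ samples when its structure is known. We show that one bit of uncertainty about the structure can destroy this guarantee. There are two structures of size $O(n)$ such that a learner who knows that one of them is correct must use $e^{\Omega(n)}$ samples or return a circuit of size $e^{\Omega(n)}$. This covers decomposable outputs with nonnegative weights and structured outputs with arbitrary weights. With unrestricted output, $K\le 2^{S/24}$ candidate structures cost $\Theta(KS/\epsilon)$ samples in the worst case. For Chow–Liu trees on $n$ variables over a fixed alphabet, the cost up to logarithmic factors is $n^2/\epsilon$. If the output must be a tree, it becomes $(n/\epsilon)^2$ for Boolean variables and $(n/\epsilon)^3$ for larger alphabets. These rates are for small $\epsilon$ and constant confidence, and the hard distributions contain zero probabilities.

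## 1 INTRODUCTION

Probabilistic circuits (PCs) describe distributions by networks of sums and products, and their structural properties make inference tractable [6]. Their statistical study began with tree-shaped sum-product networks [1]. Building on Agrawal [2], Leland and Choi [15] showed that $O(\frac{S+\log(1/\delta)}{\epsilon})$ samples learn a deterministic and decomposable PC of known structure in reverse Kullback-Leibler (KL) divergence, and they asked about learning the structure as well. In Hellinger distance, a tournament handles $K$ candidate structures by adding $\log K$ to $S$ [4, 14]. Their later paper [16] notes that no such tournament is available for reverse KL divergence. The lower bounds in both papers are linear in $S$.

This work shows how far the known-structure assumption can be relaxed. With $K$ candidates the worst-case cost is multiplied by $K$, and this rate is attained by a learner that may return any distribution. If it must return a decomposable PC, two candidates already force exponential sample size or exponential circuit size. We also determine the cost, up to logarithmic factors, for Chow–Liu trees [7] over a fixed alphabet. Nearly linearly many samples learn an unknown tree in forward KL divergence or total variation [3, 9]. In reverse KL divergence the rate is $n^2/\epsilon$, and returning a tree raises it to $(n/\epsilon)^2$ or $(n/\epsilon)^3$, depending on the alphabet.

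The obstacle is that the output must vanish wherever the true distribution does. The need to intersect all plausible supports goes back to learning from positive examples [18]. Hanneke et al. [13] separate proper from improper generative learners exponentially in a related model with validity queries. Our circuit bound uses rectangle covers [5], which have also been applied to approximate compilation [10] and to parity constraints on graphs [11]. Here each of the two constraints must exclude only an exponentially small fraction of assignments, so that samples cannot reveal which one holds.

## 2 PRELIMINARIES

**Notation** We write $P$ for the true distribution, $\hat P$ for the output, $M$ for the number of samples, and $U$ for the uniform distribution on $\{0,1\}^n$. A *cell* is an event that fixes some variables, and $P(x_i,x_j)$ abbreviates $P(X_i=x_i,X_j=x_j)$. Logarithms are natural unless marked.

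### 2.1 SAMPLE COMPLEXITY

Let
$$D_{\mathsf{KL}}(Q\|P)=\sum_x Q(x)\log\frac{Q(x)}{P(x)},\qquad D_{\mathsf H}(Q\|P)^2=\frac12\sum_x\Big(\sqrt{Q(x)}-\sqrt{P(x)}\Big)^2 .$$
The Hellinger distance $D_{\mathsf H}$ is a metric. Its square is at most the total variation distance and at most $\frac12D_{\mathsf{KL}}$. The divergence $D_{\mathsf{KL}}(Q\|P)$ is finite only if $\operatorname{supp}Q\subseteq\operatorname{supp}P$, and Jensen's inequality gives
$$D_{\mathsf{KL}}(Q\|P)\ \ge\ \log\frac1{P(\operatorname{supp}Q)}\ \ge\ 1-P(\operatorname{supp}Q).\tag{1}$$

**Definition 2.1.** For a class $\mathcal F$, let $\Phi(\mathcal F,\epsilon,\delta)$ be the least $M$ for which some learner, possibly randomized, achieves
$$\Pr[D_{\mathsf{KL}}(\hat P\|P)\le\epsilon]\ge1-\delta\quad\text{for every }P\in\mathcal F.$$
Define $\Phi_{\mathsf{prop}}$ in the same way for *proper* learners, which must return $\hat P\in\mathcal F$.

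**Theorem 2.2** (Hellinger selection [4, 14])**.** *There is an absolute constant $C_0\ge1$ with the following property. Given $N$ distributions, one of which is within squared Hellinger distance $r$ of $P$, a learner with $O(\log(2N/\delta)/r)$ samples can select one within squared distance $C_0r$, with probability at least $1-\delta$.*

### 2.2 PROBABILISTIC CIRCUITS

**Definition 2.3** (Circuits)**.** A *structure* $\mathcal G$ is a rooted DAG of sum nodes, product nodes and indicator leaves. Its *size* is its number of edges, and the *scope* of a node is the set of variables below it. All our structures are *smooth* (children of a sum have equal scopes) and *decomposable* (children of a product have disjoint scopes).

A PC places a probability vector on the edges out of each sum node, and $\mathcal F(\mathcal G)$ is the resulting class of distributions. The structure is *deterministic* if the children of each sum have disjoint supports for all weights. It is *structured* if there is a binary tree with the variables as leaves such that every product has two children, whose scopes are the leaf sets of two sibling subtrees.

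We also consider structured circuits with arbitrary complex weights. These include squares of structured circuits, at a quadratic cost in size [17].

**Theorem 2.4** (Known structure [15], [16, Theorem 2])**.** *Let $\mathcal G$ be deterministic and decomposable of size $S$, and let $P\in\mathcal F(\mathcal G)$. With $O((S+\log(1/\delta))/r)$ samples, the maximum-likelihood estimate (MLE) satisfies $D_{\mathsf{KL}}(\hat P\|P)\le r$ with probability at least $1-\delta$.*

A red/blue coloring of $n$ variables is *balanced* if each color occurs at least $n/3$ times. The *rank* of a function across a coloring is the rank of its table, with red assignments as rows and blue assignments as columns. A *balanced rectangle* is a set whose indicator has rank one across some balanced coloring.

**Lemma 2.5** (Rectangles and rank [5, 17])**.** *Consider a circuit of size $s$ on $n\ge2$ Boolean variables.*

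1. *If it is a decomposable PC, its support is a union of $O(s)$ balanced rectangles.*
2. *If it is structured, with any complex weights, it has rank at most $s+1$ across some balanced coloring.*

*Proof.* For (1), delete zero-weight edges, make all products binary, and apply the rectangle cover theorem of [5] to the Boolean circuit for the support. For (2), color red a subtree with between $n/3$ and $2n/3$ leaves. Once the blue variables are fixed, the circuit is a linear combination of the nodes whose scope is the red set. □

**Definition 2.6** (Chow–Liu trees)**.** The class $\mathcal T_{n,q}$ consists of the distributions on $\{0,\dots,q-1\}^n$ that factor as $P(x_{\rm root})\prod_iP(x_i\mid x_{{\rm parent}(i)})$ along some tree.

Each tree gives a deterministic and decomposable structure of size $O(q^2n)$. We use three standard facts about these distributions. Separation in the tree implies conditional independence. Conditioning on the avoidance of cells that lie on tree edges preserves the factorization. Finally,
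$$P(x)>0\iff P(x_i,x_j)>0\ \text{ for every tree edge }ij.\tag{2}$$

## 3 LEARNING WITHOUT THE STRUCTURE

### 3.1 PLAUSIBLE HOLES MUST BE AVOIDED

Suppose that removing a rare event from a distribution gives another member of the class. We call such an event a *hole*. A learner with few samples cannot tell which hole has been removed, if any.

**Lemma 3.1** (Holes)**.** *Let $\mathcal F$ contain $P_0$ and $P_j=P_0(\cdot\mid E_j^c)$ for $j=1,\dots,N$, where $P_0(E_j)\le\mu<1$. Suppose a learner achieves error $\epsilon$ on $\mathcal F$ with $\delta\le1/10$ and $M\le1/(20\mu)$. Then it has a possible output $Q$ with $D_{\mathsf{KL}}(Q\|P_0)\le\epsilon$ and $Q(E_j)=0$ for at least $3N/4$ indices $j$.*

*Proof.* Under $P_j$, we have $\hat P(E_j)=0$ with probability at least $9/10$. The laws of the sample under $P_0$ and $P_j$ differ by at most $M\mu\le1/20$ in total variation. Under $P_0$, the events $\hat P(E_j)=0$ and $D_{\mathsf{KL}}(\hat P\|P_0)\le\epsilon$ therefore hold together with probability at least $3/4$. Average over $j$. □

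### 3.2 FROM HELLINGER TO REVERSE KL

Our learners first find a Hellinger estimate $R$ and then remove the assignments on which it might be much too large.

**Lemma 3.2** (Conditioning)**.** *Let $P,R$ be distributions, let $A$ be an event with $\alpha=R(A^c)\le1/2$, and let $Q=R(\cdot\mid A)$.*

1. *If $R\le e^BP$ on $A$, with $B\ge0$, then*
$$D_{\mathsf{KL}}(Q\|P)\le4\alpha+(16+4B)D_{\mathsf H}(R\|P)^2.$$
2. *If $R\le4P'$ on $A$ for a distribution $P'$, then*
$$D_{\mathsf{KL}}(Q\|P)\le4\alpha+32D_{\mathsf H}(R\|P)^2+20D_{\mathsf{KL}}(P'\|P).$$

The proof is in Appendix A.1.

## 4 SAMPLE COMPLEXITY RESULTS

We begin with the cost of a list of structures when the output is unrestricted.

**Theorem 4.1** (Lists of structures)**.** *Let $\epsilon\le1/4$ and $\delta\le1/10$. If $\mathcal F$ is a union of at most $K$ classes $\mathcal F(\mathcal G_k)$, with each $\mathcal G_k$ deterministic and decomposable of size at most $S$ over the same Boolean variables, then*
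$$\Phi(\mathcal F,\epsilon,\delta)=O\Big(\frac{K(S+\log(K/\delta))}{\epsilon}\Big).$$
*Whenever $S\ge24$ and $K\le2^{S/24}$, some such union has $\Phi(\mathcal F,\epsilon,\delta)=\Omega(KS/\epsilon)$.*

In that range the two bounds match for all $\delta\ge2^{-S}$. Thus two structures cost only a constant factor more than one. Our main result shows that this changes when the output must be a circuit.

**Theorem 4.2** (Two structures)**.** *There is a constant $c>0$ such that the following holds for every sufficiently large $n$ of the form $3\cdot2^t$. There are deterministic and decomposable structures $\mathcal G_1,\mathcal G_2$ of size $O(n)$ on $n$ Boolean variables, equal up to renaming the variables, and distributions $P_j\in\mathcal F(\mathcal G_j)$ with the following property.*

*Suppose a learner uses at most $e^{cn}$ samples and returns a distribution computed by a circuit of size at most $e^{cn}$, which is either*

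1. *a decomposable PC, of any structure and not necessarily deterministic, or*
2. *a structured circuit with arbitrary complex weights.*

*Then for some $j\in\{1,2\}$, on samples from $P_j$,*
$$\Pr[D_{\mathsf{KL}}(\hat P\|P_j)\ge cn]\ge\tfrac12-e^{-cn}.$$

For Chow–Liu trees, proper learning remains polynomial, with an exponent that depends on the alphabet.

**Theorem 4.3** (Unknown trees)**.** *Let $n\ge6$, $\epsilon\le1/320$ and $\delta\le1/10$. For every fixed $q\ge2$,*
$$\Phi(\mathcal T_{n,q},\epsilon,\delta)=\tilde\Theta\Big(\frac{n^2}{\epsilon}\Big),\qquad
\Phi_{\mathsf{prop}}(\mathcal T_{n,q},\epsilon,\delta)=\begin{cases}\tilde\Theta(n^2/\epsilon^2)&q=2,\\ \tilde\Theta(n^3/\epsilon^3)&q\ge3.\end{cases}$$
*The lower bounds hide only absolute constants. The upper bounds hide a factor $O_q(\log^2\frac n{\epsilon\delta})$.*

### 4.1 THE UPPER BOUNDS

For lists we proceed in three steps: (1) fit every structure, (2) select one fit in Hellinger distance, and (3) let every plausible fit veto assignments.

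*Proof of Upper Bound in Theorem 4.1.* Set $r=\epsilon/(200C_0K)$. On a first sample compute the MLE $\hat P_k$ for each structure, choosing arbitrarily where it is undefined. By Theorem 2.4, a correct index $k^*$ has $D_{\mathsf{KL}}(\hat P_{k^*}\|P)\le r$ with probability at least $1-\delta/2$. On a second sample, Theorem 2.2 then selects $R$ with $D_{\mathsf H}(R\|P)^2\le C_0r$, with probability at least $1-\delta/2$. Both samples have the claimed size.

Define
$$J=\{k:D_{\mathsf H}(R\|\hat P_k)^2\le4C_0r\},\qquad A=\{x:R(x)\le4\hat P_k(x)\text{ for all }k\in J\},$$
and return $R(\cdot\mid A)$. The triangle inequality gives $k^*\in J$. Wherever $R>4\hat P_k$, we have $R\le4(\sqrt R-\sqrt{\hat P_k})^2$. Each $k\in J$ therefore removes $R$-mass at most $32C_0r$, so $R(A^c)\le32C_0Kr\le1/2$. Lemma 3.2(2) bounds the error by $(128C_0K+32C_0+20)r\le\epsilon$. □

There are too many trees to treat them as a list. We instead use an estimate that is also accurate on cells with few variables.

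**Lemma 4.4** (Initial estimate)**.** *Let $P\in\mathcal T_{n,q}$ and $r,\rho\in(0,1)$. With*
$$O_q\Big(\frac{n\log(n/r)+\log(1/\delta)}r+\frac{\log(n/\delta)}\rho\Big)$$
*samples one can find, with probability at least $1-\delta$, an $R\in\mathcal T_{n,q}$ such that $D_{\mathsf H}(R\|P)^2\le r$ and*
$$\big|\sqrt{R(E)}-\sqrt{P(E)}\big|\le\sqrt\rho\quad\text{for every cell $E$ on at most three variables.}\tag{3}$$

The proof is in Appendix A.2. To remain proper, we remove cells only along the tree of $R$, which may differ from the true tree. The next lemma shows that this suffices. Put $\kappa=2$ if $q=2$ and $\kappa=3$ otherwise.

**Lemma 4.5** (Pruning)**.** *Let $P$ and $R$ factor along trees $T$ and $T'$. Let $\sigma\in(0,1]$, and assume (3) with $\rho=\sigma^\kappa/(128q^2)^2$. If $R(x_u,x_v)\ge\sigma$ for every edge $uv$ of $T'$, then $P(x)\ge(\sigma/16)^{2n}$.*

*Proof sketch.* The full proof is in Appendix A.3. Each edge of $T$ defines a cut, which is also crossed by an edge of $T'$. We transfer the probability bound from the second edge to the first, one endpoint at a time. Boolean variables need less accuracy, because the part that two of them share is either trivial or the whole variable. □

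*Proof of Upper Bounds in Theorem 4.3.* Obtain $R$ from Lemma 4.4 and return $R(\cdot\mid A)$, with the following choices.

For unrestricted output, take $\rho=\epsilon/(16q^2n^2)$ and let $A$ require $R(x_i,x_j)\ge4\rho$ for all $i\ne j$. By (3), each of these cells has $P$-probability at least $\rho$. Hence $P(x)\ge\rho^n$ on $A$.

For proper output, take $\sigma=\epsilon/(8q^2n)$ and $\rho$ as in Lemma 4.5. Let $A$ require $R(x_u,x_v)\ge\sigma$ on the edges of the tree of $R$. Then $R(\cdot\mid A)\in\mathcal T_{n,q}$, and $P(x)\ge(\sigma/16)^{2n}$ on $A$.

In both cases a union bound gives $R(A^c)\le\epsilon/8$, and $P\ge e^{-B}$ on $A$ with $B=O_q(n\log(n/\epsilon))$. Choose $r=\epsilon/(32+8B)$. Lemma 3.2(1) gives error at most $\epsilon$, and Lemma 4.4 gives the sample sizes. □

### 4.2 THE LOWER BOUNDS

Each lower bound hides holes in a simple distribution. For lists, every structure supplies $\Omega(S)$ holes of its own.

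*Proof of Lower Bound in Theorem 4.1.* Put $a=\lfloor\log_2K\rfloor$ and $b=\lfloor\log_2(S/24)\rfloor$. Under $P_0$, let $Z$ be a bit with mean $2\epsilon$, and let $Y\in\{0,1\}^a$ and $V\in\{0,1\}^b$ be uniform, all independent. The holes $E_{y,v}=\{Z=1,Y=y,V=v\}$ are disjoint, and each has probability $\mu=2\epsilon\,2^{-a-b}$.

The structure $\mathcal G_y$ is a decision diagram that reads the bits of $Z,Y,V$ in order. Every prefix consistent with $(Z,Y)=(1,y)$ has its own decision node, and all other prefixes of a given length share one node. A decision node is a sum of two products, each of an indicator and a successor, and uses at most six edges. There are at most $2(a+2^b)$ decision nodes, so the size is at most $S$.

The class $\mathcal F(\mathcal G_y)$ contains $P_0$ and every $P_0(\cdot\mid E_{y,v}^c)$, since the remaining bits are uniform after an inconsistent prefix. By (1), an output that avoids three quarters of the holes has divergence at least $3\epsilon/2$ from $P_0$. Lemma 3.1 therefore forces $M>1/(20\mu)\ge KS/(3840\epsilon)$. □

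For Theorem 4.2 we need two tiny holes that are easy to remove separately and hard to avoid together.

**Lemma 4.6** (Two-Hole Construction)**.** *Let $\gamma=10^{-6}$ and $n=3m$, with $m$ a sufficiently large power of two. There are $E_1,E_2\subseteq\{0,1\}^n$ such that:*

1. *$U(E_j)\le e^{-\gamma n}$.*
2. *$U(\cdot\mid E_j^c)\in\mathcal F(\mathcal G_j)$, where $\mathcal G_1,\mathcal G_2$ are deterministic, decomposable, of size $O(n)$, and equal up to renaming the variables.*
3. *If $f:\{0,1\}^n\to\mathbb C$ vanishes on $E_1\cup E_2$ and has rank at most $d$ across some balanced coloring, then $U(\operatorname{supp}f)\le\sqrt{2d}\,e^{-\gamma n/2}$.*

*Proof sketch.* The full proof is in Appendix A.4. Partition the variables into triples in two unrelated ways. The hole $E_j$ says that noticeably more than half of the triples in partition $j$ have even parity, as judged by an approximate counter of linear size. Any balanced coloring splits many triples of one partition. We then join the red part of one assignment to the blue part of a correlated one. The result almost always lies in a hole, yet low rank makes it lie in the support of $f$ with probability at least $U(\operatorname{supp}f)^2/(2d)$. □

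*Proof of Theorem 4.2.* Let $P_j=U(\cdot\mid E_j^c)$ and $c=\gamma/5$. Suppose an allowed output $Q$ has finite divergence from both $P_1$ and $P_2$. Then it vanishes on $E_1\cup E_2$. Apply Lemma 4.6(3) to each rectangle in Lemma 2.5(1), or to $Q$ itself using Lemma 2.5(2). In either case,
$$U(\operatorname{supp}Q)=O(e^{cn-\gamma n/2}).$$
Since $P_j\le2U$, inequality (1) gives $D_{\mathsf{KL}}(Q\|P_j)\ge cn$ for both $j$ when $n$ is large.

The two events $D_{\mathsf{KL}}(\hat P\|P_j)<cn$ are therefore disjoint. On samples from $U$, one of them has probability at most $1/2$. Replacing $U$ by the corresponding $P_j$ changes this probability by at most $Me^{-\gamma n}\le e^{-cn}$. □

*Proof of Lower Bounds in Theorem 4.3.* Let $P_0$ consist of independent bits with mean $p\le1/(2n)$, and take the holes $E_{ij}=\{X_i=X_j=1\}$. Each has probability $p^2$ and can be removed along any tree containing $ij$. If $M\le1/(20p^2)$, Lemma 3.1 gives an output $Q$ that avoids three quarters of the holes. By (1), its support misses $P_0$-mass at most $\epsilon$. Write $e_i$ for the $i$th unit vector.

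*Unrestricted output.* Take $p=4\sqrt\epsilon/n$. For each avoided hole the support misses $e_i+e_j$, which has mass at least $p^2/2$. The missing mass is at least $\frac34\binom n2\frac{p^2}2\ge\frac32\epsilon$, a contradiction. Thus $M>n^2/(320\epsilon)$.

*Proper output, $q=2$.* Take $p=8\epsilon/n$ and let $I=\{i:Q(e_i)>0\}$. Each $e_i$ has mass at least $p/2$, so $|I|\ge3n/4$. If $i,j\in I$ are not adjacent in the tree of $Q$, then $Q(e_i+e_j)>0$ by (2). The number of holes that are not avoided is thus at least
$$\binom{|I|}2-(|I|-1)>\frac14\binom n2\qquad(n\ge6).$$
This is again a contradiction, so $M>n^2/(1280\epsilon^2)$.

*Proper output, $q\ge3$.* A third symbol lets a cell on two variables require three rare events at once. Appendix A.5 gives this construction and proves $M=\Omega(n^3/\epsilon^3)$. □

## 5 CONCLUSION

The reverse KL guarantee for deterministic and decomposable PCs depends on knowing the structure. A list of candidates multiplies the worst-case cost by its length, and requiring a decomposable PC as output can make two candidates exponentially expensive. The exponential bound needs zero or extremely small probabilities: if $P\ge e^{-B}$ everywhere, Lemma 3.2(1) turns a Hellinger guarantee into a reverse KL guarantee at the price of a factor $O(1+B)$.

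Three questions remain. Our learners for trees are not claimed to run in polynomial time, and efficient ones would be useful. The logarithmic gaps in Theorem 4.3 are open. Finally, Theorem 4.2 does not cover circuits that are both unstructured and allowed negative weights.

## A PROOFS

### A.1 PROOF OF LEMMA 3.2

*Proof.* Write $h=D_{\mathsf H}(R\|P)$ and $\psi(a,b)=a\log(a/b)-a+b\ge0$. Then
$$D_{\mathsf{KL}}(Q\|P)=\log\frac1{1-\alpha}+\frac{\sum_A\psi(R,P)+P(A^c)-\alpha}{1-\alpha}.$$
The triangle inequality in $\ell_2$ gives $\sqrt{P(A^c)}\le\sqrt\alpha+\sqrt2h$, so $P(A^c)\le2\alpha+4h^2$. Consequently,
$$D_{\mathsf{KL}}(Q\|P)\le4\alpha+8h^2+2\sum_A\psi(R,P).\tag{4}$$

The function $t\mapsto\psi(t^2,1)$ and its derivative vanish at $1$, and its second derivative is $4+4\log t$. Taylor's theorem and homogeneity give
$$\psi(a,b)\le(2+B)(\sqrt a-\sqrt b)^2\qquad\text{when }a\le e^Bb,\ B\ge0.$$
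Substituting in (4) proves part (1).

For part (2), assume $D_{\mathsf{KL}}(P'\|P)$ is finite. Points with $R\le e^4P$ contribute at most $12h^2$ to the sum in (4). At any other point of $A$,
$$\psi(P',P)\ge P'\Big(\log\frac{P'}P-1\Big)\ge\frac R4\Big(\log\frac RP-\log4-1\Big)\ge\frac R{10}\log\frac RP\ge\frac{\psi(R,P)}{10}.$$
Since $\sum_x\psi(P',P)=D_{\mathsf{KL}}(P'\|P)$, part (2) follows. □

### A.2 PROOF OF LEMMA 4.4

*Proof.* Let $L=\lceil4C_0nq/r\rceil$. Consider the tree distributions whose table entries are multiples of $1/L$. There are at most $n^n(L+1)^{nq^2}$ of them. Round each row of the tables of $P$ and couple the two distributions from the root down. This gives a candidate within total variation distance $nq/L\le r/(4C_0)$ of $P$. Theorem 2.2 then finds $R_0$ with $D_{\mathsf H}(R_0\|P)^2\le r/4$, with probability at least $1-\delta/2$.

Let $\tilde P$ be the empirical distribution. The binary KL divergence between means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$, so the Chernoff bound gives
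$$\Pr\Big[\big|\sqrt{\tilde P(E)}-\sqrt{P(E)}\big|>\sqrt\rho/2\Big]\le2e^{-M\rho/4}.$$
There are at most $(nq+1)^3$ cells on at most three variables. With the stated sample size, none has such a deviation with probability at least $1-\delta/2$.

Return any $R\in\mathcal T_{n,q}$ with $D_{\mathsf H}(R\|R_0)^2\le r/4$ and $|\sqrt{R(E)}-\sqrt{\tilde P(E)}|\le\sqrt\rho/2$ for all these cells. On the two good events, $P$ itself qualifies, so $R$ exists. The triangle inequality gives both conclusions. □

### A.3 PROOF OF LEMMA 4.5

The pairing of edges below is familiar from analyses of Chow–Liu [3]. Steps 1 and 2 form a quantitative version of the double Markovity argument [8].

*Proof.* Every variable $w$ has $R(x_w)\ge\sigma$, so (3) gives $P(x_w)\ge\sigma/4$. It suffices to show that
$$\sqrt{P(x_j\mid x_i)}\ge\sigma/16\tag{5}$$
for every oriented edge $ij$ of $T$. Deleting this edge splits the variables into the side of $i$ and the side of $j$. The path from $i$ to $j$ in $T'$ contains a step $u\to v$ from the first side to the second. We allow $u=i$ and $v=j$.

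Put $\tau=\sigma/(4q^2)$. Let $\Gamma$ be the bipartite graph between values $a$ of $X_i$ and values $b$ of $X_u$, with an edge when $R(X_i=a,X_u=b)\ge\tau$.

**Step 1: $x_i$ and $x_u$ lie in one component of $\Gamma$.** This is immediate if $u=i$. Otherwise let $G$ and $H$ be the events that $X_i$ and $X_u$, respectively, take a value in the component of $x_i$. Their symmetric difference consists of non-edges of $\Gamma$, so $R(G\triangle H)<q^2\tau=\sigma/4$.

Let $i=w_0,\dots,w_\ell=u$ be the path in $T'$, and set $g_t=R(G\mid x_{w_t})$ and $h_t=R(H\mid x_{w_t})$. The Markov property along this path gives
$$\sigma g_t(1-h_{t+1})\le R(G\setminus H)<\sigma/4,\qquad \sigma(1-g_t)h_t\le R(H\setminus G)<\sigma/4.$$
Thus $g_t>1/2$ implies $h_{t+1}>1/2$, which implies $g_{t+1}>1/2$. Since $g_0=1$, we obtain $h_\ell>1/2$. But $h_\ell$ is the indicator that $x_u$ lies in the component.

**Step 2: conditional probabilities vary little on this component.** Let $F=\{X_j=x_j\}$. Label each value $a$ of $X_i$ in the component by $\sqrt{P(F\mid X_i=a)}$, and each value $b$ of $X_u$ in it by $\sqrt{R(F\mid X_u=b)}$.

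Let $E=\{X_i=a,X_u=b\}$ be an edge. Since $R(E)\ge\tau>\rho$, we have $P(E)>0$. Separation in $T$ gives $P(F\mid E)=P(F\mid X_i=a)$, and separation in $T'$ gives $R(F\mid E)=R(F\mid X_u=b)$. By (3),
$$\sqrt{R(E)}\,\Big|\sqrt{P(F\mid E)}-\sqrt{R(F\mid E)}\Big|\le\Big|\sqrt{R(E)}-\sqrt{P(E)}\Big|+\Big|\sqrt{P(E\cap F)}-\sqrt{R(E\cap F)}\Big|\le2\sqrt\rho.$$
Paths in $\Gamma$ have fewer than $2q$ edges. Any two labels in the component therefore differ by at most
$$\zeta=4q\sqrt{\rho/\tau}=\sigma^{(\kappa-1)/2}/16.$$

Both steps also apply to the graph $\Gamma'$ defined from $X_j$ and $X_v$, with $F$ equal to either $\{X_u=x_u\}$ or $\{X_i=x_i\}$.

**Step 3: the case $q\ge3$.** Here $\zeta=\sigma/16$. The graph $\Gamma'$ gives
$$\sqrt{P(x_u\mid x_j)}\ge\sqrt{R(x_u\mid x_v)}-\zeta\ge\sqrt\sigma/2.$$
Hence $\sqrt{P(x_u,x_j)}\ge\sigma/4$, and (3) yields $\sqrt{R(x_j\mid x_u)}\ge\sqrt{R(x_u,x_j)}\ge\sigma/8$. The graph $\Gamma$ now gives $\sqrt{P(x_j\mid x_i)}\ge\sigma/8-\zeta$, which is (5).

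**Step 4: the case $q=2$.** Here $\zeta=\sqrt\sigma/16$. Suppose the component of $x_i$ in $\Gamma$ has at least three vertices. Then it contains a whole side. Since $P(x_j)$ and $R(x_j)$ are both at least $\sigma/4$, some label on that side is at least $\sqrt\sigma/2$. Therefore $\sqrt{P(x_j\mid x_i)}\ge\sqrt\sigma/4$, and so $\sqrt{P(x_i,x_j)}\ge\sigma/8$. The same bound on $P(x_i,x_j)$ holds if the component of $x_j$ in $\Gamma'$ has at least three vertices.

Otherwise both components are single edges. Then $R(X_i\ne x_i,X_u=x_u)$ and $R(X_j\ne x_j,X_v=x_v)$ are both below $\tau$. It follows that $R(x_i,x_j)\ge\sigma-2\tau\ge\sigma/4$, and (3) again gives $\sqrt{P(x_i,x_j)}\ge\sigma/8$. In every case (5) holds. □

### A.4 PROOF OF LEMMA 4.6

*Proof.* **Two partitions.** A triple is *split* by a coloring if it contains both colors. For a fixed partition $\Pi_1$ of the variables into $m$ triples, the number of colorings that split at most $m/50$ triples is
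$$\sum_{t\le m/50}\binom mt6^t2^{m-t}\le2^m(150e)^{m/50}\le2.3^m.$$
Obtain $\Pi_2$ by applying a uniformly random permutation of the variables. A fixed balanced coloring splits at most $m/50$ triples of $\Pi_2$ with probability at most $2.3^m/\binom{3m}m$. Since $\binom{3m}m\ge6.75^m/(3m+1)$, the expected number of balanced colorings that split at most $m/50$ triples in each partition is at most $(3m+1)(5.29/6.75)^m<1$. We may thus fix $\Pi_2$ so that every balanced coloring splits more than $m/50$ triples of $\Pi_1$ or of $\Pi_2$.

**The holes.** Let $z_j(x)$ be the fraction of triples of $\Pi_j$ that have even parity. Place the triples at the leaves of a complete binary tree. A leaf has value $1$ if its triple is even and $0$ otherwise. A vertex at height $\ell\ge1$ takes the average of its children's values, rounded down to a multiple of $1/(1600\ell^2)$. Since $\sum_\ell\ell^{-2}<2$, the root value $w_j$ satisfies $z_j-1/800\le w_j\le z_j$.

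Define $E_j=\{w_j\ge\frac12+\frac1{800}\}$. Then
$$\Big\{z_j\ge\frac12+\frac1{400}\Big\}\subseteq E_j\subseteq\Big\{z_j\ge\frac12+\frac1{800}\Big\}.\tag{6}$$
Hoeffding's inequality gives $U(E_j)\le e^{-2m/800^2}\le e^{-\gamma n}$, proving (1).

**The circuits.** Create a sum node for each vertex of the binary tree and each value attainable there. Its support will be the assignments below the vertex that produce this value. At a leaf, the node sums four products of three indicators. At an internal vertex, it has one product child for each pair of child values that produces its value. The root of $\mathcal G_j$ sums the nodes of the top vertex.

This structure is smooth and decomposable. It is deterministic because an assignment fixes the value at every vertex. Its size is
$$O(m)+\sum_{\ell\ge1}\frac m{2^\ell}\,O(\ell^4)=O(n).$$
Give weight zero to the root edges whose value is at least $\frac12+\frac1{800}$. Weight all other sum edges in proportion to the support sizes of their children. The circuit then computes $U(\cdot\mid E_j^c)$. The two constructions differ only in the names of the variables, proving (2).

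**A random crossover.** Fix a balanced coloring across which $f$ has rank at most $d$, and choose $j$ so that more than $m/50$ triples of $\Pi_j$ are split. Write assignments as $(x,y)$, with red part $x$ and blue part $y$. Let $\omega(x,y)$ record which split triples are even and, for each of those, the parity of its red part.

Draw $(x,y)$ uniformly, and then draw $(x',y')$ uniformly among the assignments with the same $\omega$. Consider the crossover $(x,y')$. Its triples are independent, and an unsplit triple is even with probability $1/2$. A split triple that was even in $(x,y)$ remains even. One that was odd becomes even with probability $1/2$, since its two parities are now independent and uniform. Each split triple is therefore even with probability $3/4$, and $\mathbb E\,z_j(x,y')\ge\frac12+\frac1{200}$. By (6) and Hoeffding's inequality,
$$\Pr[f(x,y')\ne0]\le\Pr[(x,y')\notin E_j]\le e^{-2m/400^2}\le e^{-\gamma n}.\tag{7}$$

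**Using the rank.** We use the known fact that a low-rank matrix with nonzero diagonal cannot be sparse (see, e.g., [12]). In the form we need, a $D\times D$ matrix of rank at most $d$ with nonzero diagonal has at least $D^2/(2d)$ nonzero entries. To see this, join two indices when either of their two off-diagonal entries is nonzero, and let $k$ be the number of edges. An independent set gives a nonsingular diagonal submatrix, so it has size at most $d$. Turán's theorem gives $D^2/(2k+D)\le d$, and there are at least $k+D$ nonzero entries.

Fix a value of $\omega$. List the assignments with this value on which $f$ is nonzero as $(x_1,y_1),\dots,(x_D,y_D)$, and let $\beta_\omega$ be their fraction among all assignments with this value. The matrix $(f(x_a,y_b))_{a,b}$ has nonzero diagonal and rank at most $d$. Hence
$$\Pr[f(x,y')\ne0\mid\omega]\ge\beta_\omega^2/(2d).$$
Since $\mathbb E\beta_\omega=U(\operatorname{supp}f)$, Jensen's inequality and (7) give $U(\operatorname{supp}f)^2\le2d\,e^{-\gamma n}$, proving (3). □

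### A.5 PROOF OF THE CUBIC LOWER BOUND IN THEOREM 4.3

*Proof.* **The distribution.** Let $N=\lfloor n/6\rfloor$ and $p=20\epsilon/N$, so that $Np\le1/16$. The distribution $P_0$ has $N$ independent blocks, each with three left and three right variables. Leftover variables equal $0$.

Each side of a block is *on* or *off*. Both sides are on with probability $p$, and the other three combinations have probability $(1-p)/3$ each. On a side that is off, all variables equal $0$. On a side that is on, each variable independently equals $2$ with probability $p$ and $1$ otherwise.

For a left variable $i$ and a right variable $j$ in the same block, take the hole $\{X_i=X_j=2\}$. There are $9N$ holes, each of probability $p^3$. The block factors along the tree formed by the edge $ij$, a left star centered at $i$, and a right star centered at $j$. So $P_0$ lies in $\mathcal T_{n,q}$ and remains there after any one hole is removed.

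Suppose a proper learner succeeds with $M\le1/(20p^3)$. Lemma 3.1 gives an output $Q$, with tree $T$ and support $W$, that avoids three quarters of the holes. Moreover $W\subseteq\operatorname{supp}P_0$, and $P_0(W^c)\le\epsilon$ by (1).

Call the block assignments $000|000$, $111|000$ and $000|111$ *typical*. Each has probability at least $1/4$, and together they have probability at least $1-4p$. Call a block assignment *basic* if it is typical, equals $111|111$, or arises from a typical one by changing a single $1$ to $2$. Each basic assignment has probability at least $p/4$. A block is *intact* if there is an assignment $y$ to the other variables, typical in every other block, such that $(y,z)\in W$ for all basic $z$.

**An intact block fails to avoid at least four holes.** Fix such a $y$. We first show that the left variables induce a connected subgraph of $T$. Otherwise, put $1$ on one component and $0$ on the rest of the block. On every edge of $T$, this assignment agrees with $(y,111|000)$ or with $(y,000|000)$. It lies in $W$ by (2), although its $P_0$-probability is zero, a contradiction.

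The right variables are connected for the same reason, so at most one edge of $T$ joins the two sides. There are thus at least four left–right pairs $(i,j)$ in which neither variable lies on such an edge. For any of these pairs, start from $(y,111|111)$ and change $X_i$ and $X_j$ to $2$. On edges touching $i$, the result agrees with the basic assignment that has a $2$ at $i$, and likewise for $j$. All other edges are unchanged. By (2), the result lies in $W$, so this hole is not avoided.

At most $9N/4$ holes are not avoided. Hence at most $9N/16$ blocks are intact.

**The other blocks lose too much mass.** For each block that is not intact and each typical $y$ outside it, choose a basic $z$ with $(y,z)\notin W$. Charge $pP_0(y)/4$ to this assignment.

If $z$ is not typical, the assignment determines the block. It is then charged once, and by at most its own probability. If $z$ is typical, the assignment is charged at most $N$ times, each time by at most $p$ times its probability. Since $Np\le1$, no assignment receives more than its probability. Therefore
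$$P_0(W^c)\ge\frac{7N}{16}\cdot\frac p4\cdot(1-4Np)\ge\frac{21}{256}\cdot20\epsilon>\epsilon,$$
a contradiction. We conclude that $M>1/(20p^3)=\Omega(n^3/\epsilon^3)$. □
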